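\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Astar}{\mathcal{A}^{\star}}
\newcommand{\Asdp}{\mathcal{A}^{\mathrm{sdp}}}
\newcommand{\len}{\langle w,d\rangle}

\begin{document}

\title{Optimal Rates for Semi-Supervised Learning\\ on Data-Augmentation Graphs}
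\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A few labels suffice for accurate classification when data augmentation rarely carries a point into
another class. Oberman (2026), building on Johnson and Zhang, expressed this as an error bound
$C/n_L+R_{\mathrm{DA}}(y)$, where $n_L$ counts the labels and $R_{\mathrm{DA}}(y)$ is a multiple of
the cut that the labeling $y$ makes in the augmentation graph. That bound assumes balanced components
and leaves the multiple undetermined. We remove the assumption and determine both terms. On every
graph, one learner with no tuning parameter has expected error
$O\big(k/n_L+\log(2k)\cut(y)/\rho_{k+1}\big)$ for all $k$ at once, where $\rho_{k+1}$ is the
$(k+1)$-way expansion constant. We prove a matching lower bound, including the logarithm. The
dependence on $1/\rho$ is linear, where the spectral theory of contrastive learning gives a square.
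The same learner is nearly optimal on each individual graph: it inherits any guarantee
$\delta+\kappa\cut(y)$ of any other algorithm, losing a constant factor in $\delta$ and
$O(\log n_L)$ in $\kappa$. A polynomial-time version loses a further $O(\sqrt{\log m})$ in the cut
term on $m$ nodes. The change of algorithm is necessary: on a balanced two-class graph, Laplacian
regularization has error near $1/2$ for all parameter values, while ours is asymptotically at most
$2^{-n_L}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Pretraining with data augmentation sharply reduces the number of labels a classifier needs
\citep{chen2020}. The usual explanation goes through the augmentation graph, which joins two points
when they are likely views of a common seed \citep{haochen2021}. If the classes cut little of this
graph, then one label is informative about many nodes. The quantitative question is how the error
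depends on the number of labels, on the cut, and on the graph.

Two partial answers are known. \citet{haochen2021} show that the best linear probe on $k$ spectral
features has error of order $\alpha_0\log k/\rho^2$, where $\alpha_0$ is the probability that an
augmentation changes the label and $\rho$ is a multiway conductance. \citet[Theorem~9]{oberman2026},
applying the stability analysis of \citet{johnson2007}, states that Laplacian regularization with
$n_L$ labels satisfies
\begin{equation}\label{eq:source}
\E[\err]\le \frac{C}{n_L}+R_{\mathrm{DA}}(y),
\end{equation}
with $R_{\mathrm{DA}}(y)$ proportional to the cut. Here $C$ is of the order of the number $q$ of pure
components (maximal connected sets of one label), provided these have comparable sizes. Otherwise the
rate deteriorates toward $\sqrt{q/n_L}$. The coefficient of the cut is a regularization weight whose
size is left open. Neither bound says how well the best learner can do.

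This paper answers that question. We replace the quadratic regularizer by a rule that copies, for each
node, the label of one labeled node, and we choose the rule by a convex program on the unlabeled graph.
Duality turns its error into a nearest-neighbor distance in a worst-case metric. Rounding that metric
to a random partition then gives bounds that no learner can substantially improve.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{The optimal fast rate (Theorems~\ref{thm:rate} and~\ref{thm:lower}).} On every graph
and for every $k$, the error is $O\big(k/n_L+\log(2k)\cut(y)/\rho_{k+1}\big)$. There is no balance
condition, and the constant depends on neither the number of nodes nor the number of classes. As a
function of $k$, $n_L$ and $\cut(y)/\rho_{k+1}$, this is the minimax rate.
\item \textbf{Near-optimality on each graph (Theorem~\ref{thm:instance}).} One combinatorial profile
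of the graph decides which bounds of the form \eqref{eq:source} are achievable, up to a constant in
the first term and $O(\log n_L)$ in the second. This logarithm cannot be removed from the
characterization.
\item \textbf{An efficient learner and a separation (Theorem~\ref{thm:sdp},
Proposition~\ref{prop:cycles}).} A semidefinite relaxation runs in polynomial time and replaces
$\log k$ by $\sqrt{\log m\log k}$. Laplacian regularization satisfies no comparable bound.
\end{itemize}

\paragraph{Consequences.}
(i) \emph{Comparing augmentations.} The relevant measure of quality is the ratio of the cut to the
expansion. The cut alone is minimized by not augmenting at all.
(ii) \emph{Rare clusters.} Each cluster costs at most $1/(n_L+1)$, whatever its size.
(iii) \emph{No validation set.} The learner is computed before any label is seen and adapts to $k$
and to the cut. We return to these points in Section~\ref{sec:discussion}.

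\section{Setup and notation}\label{sec:setup}

Let $V$ be a set of $m\ge2$ unlabeled points with a probability measure $\pi$ of full support. The
unknown labeling is $y:V\to\{1,\dots,K\}$, with $K\ge2$. We abbreviate $n=n_L\ge1$.

\paragraph{Transductive data.}
The labeled nodes are $X_1,\dots,X_n$, forming the set $S$, and the test node is $X=X_0$. Unless
stated otherwise, results hold in both of the following models.
\begin{itemize}
\item \emph{Transductive model:} $\pi$ is uniform, $n<m$, and $(X_0,\dots,X_n)$ is a uniformly random
sequence of distinct nodes.
\item \emph{I.i.d.\ model:} $X_0,\dots,X_n$ are independent with law $\pi$.
\end{itemize}
A learner $\cA$ sees the graph, $\pi$, and the pairs $(X_i,y(X_i))_{i\ge1}$. It outputs a possibly
random labeling $\hat y$, and its error is $\err(\cA,y)=\Pr[\hat y(X)\ne y(X)]$. In the transductive
model this is the expected fraction of unlabeled nodes misclassified, the quantity in
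\eqref{eq:source}. The i.i.d.\ model covers population augmentation graphs.

\subsection{The data-augmentation graph}

The graph has symmetric weights $w_{uv}\ge0$ on pairs of distinct nodes, not all zero. Let
$w_{\mathrm{tot}}$ be their sum over unordered pairs and $w_{\min}$ the least positive weight. Put
\[
\partial(B)=\sum_{u\in B,\,v\notin B}w_{uv},\qquad
\cut(y)=\sum_{\{u,v\}:\,y(u)\ne y(v)}w_{uv}.
\]
For a partition $P$ of $V$, $P(x)$ is the part containing $x$ and
$\cut(P)=\frac12\sum_{B\in P}\partial(B)$.

The weights are arbitrary, so any normalization is allowed. The degree-normalized cut of
\citet{oberman2026} is a label-independent constant plus a fixed multiple of $\cut(y)$ for the weights
$w_{uv}/\sqrt{\deg u\deg v}$, by the identity
$\frac12(a^{-1}+b^{-1})=\frac12(a^{-1/2}-b^{-1/2})^2+(ab)^{-1/2}$. Thus \eqref{eq:source} has the form
$\delta+\kappa\cut(y)$. Conversely, up to scaling and self-loops, every weighted graph is an
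augmentation graph: draw an edge in proportion to its weight as the seed, and a random endpoint as
the view.

\begin{definition}[Expansion]\label{def:rho}
For $1\le k<m$, the $(k+1)$-way expansion constant \citep{lee2014} is
\[
\rho_{k+1}=\min_{B_1,\dots,B_{k+1}}\ \max_i\frac{\partial(B_i)}{\pi(B_i)},
\]
the minimum being over disjoint nonempty sets. A partition has \emph{inner expansion} $\phi>0$ if,
whenever one of its parts is split into $B'$ and $B''$, the weight between $B'$ and $B''$ is at least
$\phi\min\{\pi(B'),\pi(B'')\}$.
\end{definition}

\noindent Note that $\rho_{k+1}>0$ exactly when the graph has at most $k$ connected components.

\subsection{Copying rules and the algorithm}

For a pseudometric $d$ on $V$ write $\len=\sum_{\{u,v\}}w_{uv}d(u,v)$. We use two convex cones of
pseudometrics. The \emph{cut cone} $\cC$ consists of the nonnegative combinations of
$\delta_B(u,v)=|1_B(u)-1_B(v)|$, $B\subseteq V$. The \emph{negative-type cone} $\cN\supseteq\cC$
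consists of the pseudometrics of the form $\|\psi(u)-\psi(v)\|_2^2$. Below, $\cD$ is either cone. Both
contain
\[
d_y(u,v)=1[y(u)\ne y(v)]=\tfrac12\textstyle\sum_c\delta_{y^{-1}(c)}(u,v),
\qquad\text{and}\qquad\langle w,d_y\rangle=\cut(y).
\]

A \emph{copying rule} assigns to each pair $(x,S)$ a distribution on $S\cup\{\bot\}$. Its output $Z$
at $(X,S)$ is the node whose label is to be copied, and $\bot$ means abstention. The rule is
\emph{$\kappa$-aligned} if
\begin{equation}\label{eq:aligned}
\E\big[d(X,Z);\,Z\ne\bot\big]\le\kappa\len\qquad\text{for all }d\in\cD .
\end{equation}
Such a rule copies a wrong label with probability at most $\kappa\cut(y)$, whatever $y$ is. Let
$\Phi_\cD(\kappa)$ be the least abstention probability $\Pr[Z=\bot]$ of a $\kappa$-aligned rule. This
is the value of a convex program that involves no labels.

\begin{definition}[Algorithm]\label{def:alg}
Fix a tolerance $\eta\in(0,1)$. Let $\kappa_j=2^j\eta/w_{\mathrm{tot}}$ for $0\le j\le J$, where $J$
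is the first index with $\kappa_J\ge1/w_{\min}$. For each $j$ take a $\kappa_j$-aligned rule $Z_j$
that abstains with probability at most $\Phi_\cD(\kappa_j)+\eta$. At each node, the learner
$\cA_{\cD,\eta}$ follows the first of $Z_0,\dots,Z_J$ that does not abstain, and predicts class $1$
if all abstain.
\end{definition}

\noindent The combined rule is again a copying rule, and the copying rules form a compact polytope. We
let $\Astar$ be a limit point of $\cA_{\cC,\eta}$ as $\eta\to0$, and we write $\Asdp=\cA_{\cN,\eta}$.
The learner $\Astar$ depends only on the graph and the sampling model.

\section{The optimal fast rate via metric duality}\label{sec:rate}

All our upper bounds start from one oracle inequality.

\begin{lemma}[Oracle inequality]\label{lem:oracle}
For every $\kappa\ge0$,
\begin{equation}\label{eq:dual}
\Phi_\cD(\kappa)=\sup_{d\in\cD}\big\{\E\min\{1,d(X,S)\}-\kappa\len\big\},
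\end{equation}
and for every labeling, $\err(\cA_{\cD,\eta},y)\le\Phi_\cD(\kappa)+4\kappa\cut(y)+2\eta$. In
particular $\err(\Astar,y)\le\Phi_\cC(\kappa)+4\kappa\cut(y)$.
\end{lemma}

\begin{theorem}[Fast rate on every graph]\label{thm:rate}
For every graph, every labeling $y$, and every $k$ with $\rho_{k+1}>0$,
\begin{equation}\label{eq:rate}
\err(\Astar,y)\le\frac{37\,k}{n_L+1}+128\ln(22k)\,\frac{\cut(y)}{\rho_{k+1}} .
\end{equation}
Moreover, if $V$ has a partition into $q$ parts, of any sizes, with inner expansion $\phi$, then
\begin{equation}\label{eq:clusters}
\err(\Astar,y)\le\frac{q}{n_L+1}+\frac{8\cut(y)}{\phi}.
\end{equation}
\end{theorem}

\begin{theorem}[Matching lower bound]\label{thm:lower}
There is a universal $c_0>0$ such that for all $k\ge2$, $n_L\ge1$ and $t>0$ there is a graph with
$\rho_{k+1}>0$ on which every learner $\cA$ has
\[
\err(\cA,y)\ge c_0\min\Big\{1,\ \frac{k}{n_L}+t\ln k\Big\}
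\]
for some two-class labeling $y$ with $\cut(y)/\rho_{k+1}\le t$.
\end{theorem}

\paragraph{Reading the bound.}
Applied to the pure components of $y$, which the learner does not know, \eqref{eq:clusters} is
\eqref{eq:source} with $C=q$, an explicit coefficient on the cut, and no balance assumption. The main
statement \eqref{eq:rate} needs no clusters at all. It asks only that the graph not contain $k+1$
disjoint sets that are all nearly closed under augmentation.

To compare with \citet[Theorem~3.8]{haochen2021}, let $w$ be the law of a positive pair and $\pi$ its
marginal, so that $\cut(y)\le\alpha_0$ and $\rho_{k+1}\le1$. Their bound is
$O(\alpha_0\log k/\tilde\rho_{\lfloor k/2\rfloor}^{\,2})$, where $\tilde\rho_j$ is defined like
$\rho_j$ but over partitions. Given $2j$ disjoint sets, keeping the $j-1$ lightest and merging all
other nodes shows that $\tilde\rho_j\le\rho_{2j}$. Hence
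$\tilde\rho_{\lfloor k/2\rfloor}\le\rho_{k+1}$, and \eqref{eq:rate} removes the square, with a
different predictor and at a label cost of $O(k/n_L)$.

\paragraph{Proof idea.}
By \eqref{eq:dual} we must show that if $\len$ is small, then a random node is close to a labeled
one. We find $O(k)$ centers whose average distance to a node is $O(\log(2k)\len/\rho_{k+1})$. If the
best centers did worse, cutting the graph at the scale of the distance to the centers would produce
$k+1$ disjoint sets of small expansion. The test node shares its center with a labeled node except
with probability $O(k/n_L)$. The logarithm in the lower bound comes from coordinate labelings of a
high-dimensional cube. Appendix~\ref{app:proofs} has the details.

\begin{remark}[Expansion versus eigenvalues]\label{rem:spectral}
\citet{haochen2021} also give a bound of order $\alpha_0/\lambda_{k+1}$, where
$\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of the form
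$\sum_{\{u,v\}}w_{uv}(g(u)-g(v))^2$ on $L^2(\pi)$. Since $\lambda_{k+1}\le2\rho_{k+1}$, the
coefficient in \eqref{eq:rate} is never worse than $1/\lambda_{k+1}$ by more than $O(\log 2k)$. On a
cycle it is better by a factor of order $m/(k\log 2k)$. One can also have both. In the i.i.d.\ model,
for a given $k$, there is a learner using $2n$ labels whose error is
$O\big(k/n+\cut(y)\min\{\ln(2k)/\rho_{k+1},\,1/\lambda_{k+1}\}\big)$; see
Appendix~\ref{app:spectral}.
\end{remark}

\section{Missing mass controls the error on each graph}\label{sec:instance}

Theorem~\ref{thm:lower} concerns the worst graph with a given expansion, and a particular graph may
allow more. There is an evident obstruction on any graph: if a partition has small cut, its parts can
be labeled independently, and a part that receives no label cannot be predicted. We show that this is
essentially the only obstruction.

\begin{definition}[Missing-mass profile]\label{def:profile}
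The missing mass of a partition is $M(P)=\Pr[P(X)\cap S=\emptyset]$. The profile of the graph is
\[
F(\kappa)=\max_P\big\{M(P)-\kappa\cut(P)\big\},\qquad\kappa\ge0 .
\]
\end{definition}

\noindent In the i.i.d.\ model $M(P)=\sum_{B\in P}\pi(B)(1-\pi(B))^{n}$, the expected unseen mass of
\citet{good1953}.

\begin{theorem}[Achievable bounds on a given graph]\label{thm:instance}
Statements (a)--(c) hold on every graph.
\begin{enumerate}
\item[(a)] If a learner satisfies $\err(\cA,y)\le\delta+\kappa\cut(y)$ for all $y$, then
$\delta\ge(1-1/K)F(\kappa)$.
\item[(b)] For all $y$, all $\kappa\ge0$ and all $\varepsilon\in(0,1)$,
\[
\err(\Astar,y)\le\frac{F(\kappa)+4L_\varepsilon\,\kappa\cut(y)}{(1-\varepsilon)^2},
\qquad L_\varepsilon=3+2\ln n_L+\ln\frac2\varepsilon\,\ln\frac{n_L}\varepsilon .
\]
\item[(c)] Let $\opt(b)=\inf_\cA\max_{y:\cut(y)\le b}\err(\cA,y)$ be the minimax error at cut budget
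$b$. For a universal constant $C$ and all $b>0$,
\[
\max_{y:\cut(y)\le b}\err(\Astar,y)\le C\ln(2n_L)\Big(\opt(b)+\frac1{n_L}\Big).
\]
\item[(d)] The logarithm in (b) is necessary. Fix $a>0$. If on every graph some learner has error at
most $aF(\kappa)+L\kappa\cut(y)$ for all $\kappa$ and $y$, then $L\ge\frac{c_0}{8}\ln n_L$ once $n_L$
is large enough in terms of $a$.
\end{enumerate}
\end{theorem}

\paragraph{Interpretation.}
Suppose some algorithm satisfies $\err\le\delta+\kappa\cut(y)$ for all labelings of a given graph. It
may be tuned to that graph in any way. By (a) and (b), with the same number of labels,
\[
\err(\Astar,y)\le\frac{K}{K-1}\cdot\frac{\delta}{(1-\varepsilon)^2}
+O_\varepsilon(\log 2n_L)\,\kappa\cut(y).
\]
So $\Astar$ competes with every valid inequality of the shape \eqref{eq:source} simultaneously, and
the loss does not grow with the unlabeled sample. The profile can be much sharper than
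\eqref{eq:rate}. On a connected graph with unit weights, $\cut(P)\ge|P|-1$ and $M(P)\le|P|/(n+1)$.
Hence $F(\frac1{n+1})\le\frac1{n+1}$, and the error is $O\big((1+\cut(y)\log 2n_L)/n_L\big)$.

\paragraph{Proof idea.}
For (b) we round a metric $d$ in \eqref{eq:dual} to a random partition whose missing mass is almost
$\E\min\{1,d(X,S)\}$. We draw a second, independent sample $T$ and a uniform radius $R$. Nodes much
farther than $R$ from $T$ stay in one part. Nodes within $R/2$ of $T$ are grouped around its at most
$n_L$ points. Only the remaining nodes are cut finely, and a given node is among them only for $R$ in
a range of bounded ratio. This is why neither $m$ nor the number of scales of $d$ appears.

\section{A semidefinite relaxation runs in polynomial time}\label{sec:sdp}

Checking \eqref{eq:aligned} over $\cC$ is a sparsest-cut problem, so we do not expect $\Astar$ to be
efficiently computable. Over $\cN$ it is a semidefinite program. Say that a partition has
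\emph{inner gap} $\gamma>0$ if for each part $B$ and each $g:B\to\mathbb{R}$ with
$\sum_{u\in B}\pi(u)g(u)=0$,
\[
\sum_{\{u,v\}\subseteq B}w_{uv}(g(u)-g(v))^2\ge\gamma\sum_{u\in B}\pi(u)g(u)^2 .
\]

\begin{theorem}[Efficient learner]\label{thm:sdp}
Let $n_L\le m$ and let $w$, $\pi$, $\eta$ be rational. Then $\Asdp$ can be computed in time polynomial
in the input length. For every labeling, $\err(\Asdp,y)-2\eta$ is at most each of
\begin{align*}
&\frac{37\,k}{n_L+1}+C\sqrt{\ln m\,\ln(2k)}\;\frac{\cut(y)}{\rho_{k+1}}
&&\text{for all $k$ with $\rho_{k+1}>0$},\\
&\frac{F(\kappa)}{(1-\varepsilon)^2}+C_\varepsilon\sqrt{\ln m\,\ln(2n_L)}\;\kappa\cut(y)
&&\text{for all $\kappa\ge0$, $\varepsilon\in(0,1)$},\\
&\frac{q}{n_L+1}+\frac{16\cut(y)}{\gamma}
&&\text{for all $q$-part partitions with inner gap $\gamma$}.
\end{align*}
Here $C$ is universal and $C_\varepsilon$ depends only on $\varepsilon$.
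\end{theorem}

\paragraph{Proof idea.}
The two rounding arguments use the cone only through a random partition at a single scale, which for
$\cN$ follows from the embedding theorem of \citet{aln2008}. Although a rule has exponentially many
inputs, the program depends only on the joint law of $(X,Z)$. The attainable laws form a product of
polymatroids. Each is realized by giving every node a random priority list and copying from the first
labeled node on it.

\section{Related work}

\subsection{Spectral and expansion bounds for augmentation graphs}
\citet{haochen2021} introduced the augmentation graph. They reach conductance through eigenvalues and
a higher-order Cheeger inequality, which is where the square enters. \citet{zhai2024} analyze the
associated kernel by RKHS regression. \citet{wei2021} bound the error of self-training when each class
is assumed to expand, and \citet{dong2023} obtain small label complexity under cluster and eigengap
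conditions. \citet{ogt2014} partition a graph into inner expanders, with losses polynomial in $k$. The
proof of \eqref{eq:rate} uses no such partition and loses only $\log k$.

\subsection{Cut bounds for graph prediction}
\citet{hanneke2006} bounds transductive error in terms of cut size. In the online model,
\citet{cesabianchi2013} characterize the optimal number of mistakes up to logarithmic factors when
the cut is reweighted by effective resistances. On a connected graph those weights also satisfy
$\cut(P)\ge|P|-1$, so the corresponding bound for random labels is a special case of
Theorem~\ref{thm:instance}(b). Copying a label and charging mistakes to the cut is the idea of
\citet{fakcharoenphol2008}, also in the online model. When the learner chooses the labeled nodes,
\citet{guillory2009} bound the error by the cut divided by the least expansion of an unlabeled set,
and \citet{john2026} approximate the best choice within $\tilde O(\log^{1.5}m)$. Those bounds hold for
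a fixed labeled set, whereas \eqref{eq:aligned} averages over it. \citet{nadler2009} showed that
Laplacian scores can degenerate as the unlabeled sample grows. Section~\ref{sec:cycles} exhibits a
failure of the predicted classes themselves, uniformly in the parameters.

\subsection{Metric rounding}
Our tools come from approximation algorithms. Dualizing to a metric and then rounding it follows
\citet{racke2008} and \citet{moitra2009}. Grouping around randomly ordered centers, and cutting at the
scale of the distance to a set of centers, are from \citet{ckr2005}; see also \citet{leenaor2005}.
Charging a price per center is the Lagrangian view of $k$-median \citep{jain2001}, and disjointly
supported test functions are used as in \citet{lee2014}. Combining solutions along a geometric
sequence of slopes resembles \citet{goel2003}. The factor $\sqrt{\log m\log k}$ is familiar from
balanced partitioning \citep{kns2009}.

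\subsection{Closest prior results}
The closest results are \eqref{eq:source} \citep{oberman2026,johnson2007}, the conductance bound of
\citet{haochen2021}, and the online characterization of \citet{cesabianchi2013}. The zero-cut rate
$q/(n_L+1)$ is the classical missing-mass bound, and \eqref{eq:clusters} is a short consequence of
Lemma~\ref{lem:oracle}. To our knowledge, the minimax rate of Theorems~\ref{thm:rate}
and~\ref{thm:lower} is new, as is the characterization in Theorem~\ref{thm:instance} for arbitrary
weights with a loss independent of $m$.

\section{A controlled model where Laplacian regularization fails}\label{sec:cycles}

One might hope to prove our bounds for the original algorithm. The following example rules this out.
Take two cycles $C_+$ and $C_-$ of length $N$ with unit weights, one for each class. Join each node of
$C_+$ to each node of $C_-$ with weight $\zeta/N$, where $\zeta=N^{-3/2}$. There are two pure
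components of equal size, and $\cut(y)=N^{-1/2}$. The graph is regular, so degree normalization only
rescales the parameters. The algorithm of \citet{oberman2026} is therefore
\begin{equation}\label{eq:lap}
\min_{g_+,\,g_-}\ \frac1n\sum_{x\in S}\ell\big(g(x),y(x)\big)
+\lambda\sum_{c\in\{+,-\}}g_c^\top(\alpha I+\cL)\,g_c ,
\end{equation}
where $\cL$ is the graph Laplacian. It predicts the class of larger score, with ties going to a fixed
class. Call this learner $\cA^{\mathrm{Lap}}_{\lambda,\alpha}$.

\begin{proposition}[Separation]\label{prop:cycles}
Let $\ell$ be the squared distance to the one-hot label, or any finite convex loss that is
nonincreasing in the true score and nondecreasing in the other score, such as hinge or cross-entropy.
In the transductive model with $n_L$ fixed,
\[
\liminf_{N\to\infty}\ \inf_{\lambda,\alpha>0}\err(\cA^{\mathrm{Lap}}_{\lambda,\alpha},y)\ge\frac12-2^{-n_L}.
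\]
In contrast, $\limsup_{N\to\infty}\err(\cA,y)\le2^{-n_L}$ both for $\cA=\Astar$ and for $\cA=\Asdp$
with $\eta=1/N$.
\end{proposition}

\noindent Under \eqref{eq:lap} a label spreads along its own cycle only to distance about $N^{3/4}$.
Beyond that range, the faint signal from the other class decides the prediction.

\section{Discussion}\label{sec:discussion}

\paragraph{Choosing an augmentation.}
Stronger augmentation tends to raise both the cut and the expansion. Theorems~\ref{thm:rate}
and~\ref{thm:lower} give the worst-case exchange rate between the two. For target error $\epsilon$, one
can afford $k$ of order $\epsilon n_L$, and one then needs $\cut(y)/\rho_{k+1}$ of order at most
$\epsilon/\log k$. A larger label budget therefore tolerates a more fragmented graph.

\paragraph{What is learned without labels.}
The learner stores a distribution over priority lists for each node. The same lists serve every
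downstream task with $n_L$ labels, whatever its classes and its cut.

\paragraph{Limitations.}
Our optimality statements concern guarantees that depend on the labeling through its cut. A learner
with other prior knowledge can do better. The bounds are in expectation, the graph is given, and
labels are a deterministic function of the node. The sharp rate \eqref{eq:rate} is attained by a
learner not known to be efficient, and we do not know how much dependence on $m$ polynomial time
requires. The efficient learner uses the ellipsoid method, and we have not implemented it.

\appendix
\section{Proofs}\label{app:proofs}

We treat the two cones together wherever possible. For a pseudometric $d$ we write
\[
\Delta(d)=\E\min\{1,d(X,S)\},
\]
and for a set $B$ we write $\mu(B)=\Pr[X\in B,\ S\cap B=\emptyset]$, so that
$M(P)=\sum_{B\in P}\mu(B)$.

\subsection{Two tools: exchangeability and a single-scale partition}

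\begin{lemma}[Exchangeability]\label{lem:exch}
For every set $B$, $\mu(B)\le\min\{\pi(B),1/(n+1)\}$. For a partition $P$, let $Z_P$ be the first of
$X_1,\dots,X_n$ that lies in $P(X)$, or $\bot$ if there is none. Then
$\Pr[Z_P=\bot]=M(P)\le|P|/(n+1)$, and $\Pr[Z_P=v]\le\pi(v)$ for every node $v$.
\end{lemma}

\begin{proof}
In both models $(X_0,\dots,X_n)$ is exchangeable with marginal $\pi$. The $n+1$ events ``$i$ is the
only index with $X_i\in B$'' are disjoint, and each has probability $\mu(B)$. This gives the bounds on
$\mu$ and $M$. Next let $E_j$ be the event that $j$ is the least positive index with $X_j\in P(X_0)$.
It is invariant under swapping $X_0$ and $X_j$, so
$\Pr[Z_P=v]=\sum_j\Pr[E_j,X_j=v]=\sum_j\Pr[E_j,X_0=v]\le\pi(v)$.
\end{proof}

For the cone $\cN$ we use the following result \citep[Theorem~3.1 and Lemma~3.5]{aln2008}. There is a
universal $C_0$ such that for every negative-type metric $d$ on at most $m$ points and every $R>0$,
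some map $\varphi$ into Euclidean space satisfies
\begin{equation}\label{eq:aln}
\|\varphi(u)-\varphi(v)\|\le d(u,v)\ \text{ for all }u,v,\qquad
\|\varphi(u)-\varphi(v)\|\ge\frac{R}{C_0\sqrt{\ln m}}\ \text{ if }d(u,v)\ge R .
\end{equation}
It applies to pseudometrics after identifying points at distance zero.

\begin{lemma}[Single-scale partition]\label{lem:scale}
Let $\Lambda_\cC(\beta)=\ln(1/\beta)$ and $\Lambda_\cN(\beta)=C_0\sqrt{8\ln m\,\ln(1/\beta)}$. For
$d\in\cD$, $R>0$ and $\beta\in(0,1)$ there is a random partition $Q$ of $V$ such that
\[
\Pr[Q(u)\ne Q(v)]\le\Lambda_\cD(\beta)\,\frac{d(u,v)}R\ \text{ for all }u,v,\qquad
\Pr[Q(u)=Q(v)]\le\beta\ \text{ if }d(u,v)\ge R .
\]
\end{lemma}

\begin{proof}
Put $t=\Lambda_\cD(\beta)/R$. For $\cD=\cC$, write $d=\sum_Bc_B\delta_B$ and select each $B$
independently with probability $1-e^{-tc_B}$. Two nodes share a part when no selected set separates
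them. This has probability $e^{-td(u,v)}$, which gives both claims.

For $\cD=\cN$ we use correlated sampling \citep{kt2002}. Take $\varphi$ from \eqref{eq:aln}, with
values in $\mathbb{R}^m$. Let $p_u$ be the Gaussian density with mean $t\varphi(u)$ and identity
covariance, and let $H_u=\{(z,a):0\le a\le p_u(z)\}$. Draw an infinite i.i.d.\ sequence uniformly from
$\bigcup_uH_u$. Each node $u$ picks the first point that falls in $H_u$, and nodes that pick the same
point form a part. Then
\[
\Pr[Q(u)=Q(v)]=\frac{|H_u\cap H_v|}{|H_u\cup H_v|}=\frac{1-\tau}{1+\tau},
\]
where $\tau$ is the total variation distance between $p_u$ and $p_v$. Let
$s=t\|\varphi(u)-\varphi(v)\|$. Pinsker's inequality gives $\tau\le s/2$, so the separation
probability is at most $2\tau\le td(u,v)$. Also $1-\tau\le\int\sqrt{p_up_v}=e^{-s^2/8}$, which is at
most $\beta$ when $d(u,v)\ge R$.
\end{proof}

The law of $Q$ may be taken piecewise constant in $R$: round $R$ up to the next value of $d$, and use
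the one-part partition if there is none. We may therefore integrate over $R$.

\subsection{From duality to the oracle inequality (Lemma~\ref{lem:oracle})}

\begin{proof}
\emph{Step 1: dualize.} For a rule $Z$ and $d\in\cD$ let
\[
\Psi(Z,d)=\Pr[Z=\bot]+\E[d(X,Z);Z\ne\bot]-\kappa\len .
\]
Since $\cD$ is a cone, $\sup_d\Psi(Z,d)$ equals $\Pr[Z=\bot]$ if $Z$ is $\kappa$-aligned, and
$+\infty$ otherwise. So $\Phi_\cD(\kappa)=\min_Z\sup_d\Psi$. The function $\Psi$ is continuous and
affine in each argument, the rules form a compact convex set, and $\cD$ is convex. The minimax theorem
\citep{sion1958} gives $\Phi_\cD(\kappa)=\sup_d\min_Z\Psi$. For fixed $d$, the best rule picks a
nearest labeled node if $d(X,S)<1$ and abstains otherwise. This proves \eqref{eq:dual}.

\emph{Step 2: large slopes are redundant.} Clearly $\Phi_\cD$ is nonincreasing. Testing
\eqref{eq:aligned} with $\delta_B$, for $B$ a connected component, shows that an aligned rule almost
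surely stays in the component of $X$. For $u,v$ in one component, the triangle inequality along a path
gives
\begin{equation}\label{eq:path}
d(u,v)\le\len/w_{\min}.
\end{equation}
Hence every aligned rule is $(1/w_{\min})$-aligned, and $\Phi_\cD$ is constant on
$[1/w_{\min},\infty)$.

\emph{Step 3: combine the rules.} Fix $j$. If $\cA_{\cD,\eta}$ errs, then either $Z_j$ abstains or
some $Z_i$ with $i\le j$ points to a node with the wrong label. By \eqref{eq:aligned} with $d=d_y$,
\[
\err(\cA_{\cD,\eta},y)\le\Phi_\cD(\kappa_j)+\eta+(\kappa_0+\dots+\kappa_j)\cut(y).
\]
If $\kappa\le\kappa_0$, take $j=0$ and use $\kappa_0\cut(y)\le\eta$. If $\kappa_0<\kappa\le\kappa_J$,
take $j$ with $\kappa\le\kappa_j<2\kappa$, so that the sum is at most $4\kappa$. If $\kappa>\kappa_J$,
take $j=J$ and use Step~2. Each case gives the stated bound. The error is continuous in the rule, so
the bound passes to $\Astar$.
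\end{proof}

\subsection{The fast rate (Theorem~\ref{thm:rate})}

The main work is to show that a metric with small $\len$ is concentrated around $O(k)$ points.

\begin{lemma}[Few centers suffice]\label{lem:centers}
Let $\rho=\rho_{k+1}>0$, $d\in\cD$ and $\Lambda=\Lambda_\cD(1/(8k))$. There is a nonempty
$T\subseteq V$ with
\[
|T|\le37k,\qquad\E\,d(X,T)\le16(1+\Lambda)\len/\rho .
\]
\end{lemma}

\begin{proof}
Call a set $B$ \emph{sparse} if $\partial(B)<\rho\,\pi(B)$. By Definition~\ref{def:rho}, a family of
disjoint sets has at most $k$ sparse members. If $\len=0$, then $d$ vanishes on each of the at most
$k$ components, and one center per component suffices. Assume $\len>0$.

\emph{Step 1: put a price on centers.} Let $f=(1+\Lambda)\len/(k\rho)$, and let $T$ minimize
$\E\,d(X,T)+f|T|$ over nonempty sets. Write
\[
r(x)=d(x,T),\qquad\nu(B)=\sum_{x\in B}\pi(x)r(x),\qquad c=\nu(V).
\]
We must show that $c\le16kf$ and $|T|\le37k$. Adding a node $x$ to $T$ lowers $c$ by
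$\sum_z\pi(z)(r(z)-d(x,z))_+$, and this is at most $f$ by minimality. Therefore
\begin{equation}\label{eq:local}
\nu\{z:d(x,z)\le r(z)/2\}\le2f\qquad\text{for every }x .
\end{equation}

\emph{Step 2: cut at the scale of $r$.} Let $U$ be uniform on $[0,1)$. For $r(x)>0$, let $R(x)$ be the
least number of the form $2^{j+U}$, $j\in\mathbb{Z}$, that is at least $r(x)$. Then
$r(x)\le R(x)<2r(x)$. Call the level sets of $R(\cdot)$ \emph{bands}. Split the band of value $R$ by
restricting to it the partition of Lemma~\ref{lem:scale} with scale $R/4$ and $\beta=1/(8k)$. This
gives a random partition $\cB$ of $\{r>0\}$. Write $R_B$ for the value of $R(\cdot)$ on $B\in\cB$.

Fix $u$ with $r(u)>0$ and any $v$, and let $s=|r(u)-r(v)|/r(u)\le d(u,v)/r(u)$. The probability that
$v$ lies outside the band of $u$ is at most $2s$. This is trivial for $s\ge1/2$. For $s<1/2$ the
probability is at most $|\log_2(r(v)/r(u))|\le-\log_2(1-s)\le2s$. Given $U$, if $v$ lies in the band
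of $u$, the two are separated with probability at most $4\Lambda d(u,v)/R(u)$. Hence
\[
\E\big[R(u)\,1[v\notin\cB(u)]\big]\le2r(u)\cdot2s+4\Lambda d(u,v)\le4(1+\Lambda)d(u,v).
\]
Multiplying by $w_{uv}$ and summing over ordered pairs,
\begin{equation}\label{eq:bands}
\E\sum_{B\in\cB}R_B\,\partial(B)\le8(1+\Lambda)\len=8kf\rho .
\end{equation}

\emph{Step 3: bound the cost.} Suppose $c>16kf$. If $d(x,z)>r(z)/2>0$, then $d(x,z)>R(z)/4$, so $x$
and $z$ lie in the same set of $\cB$ with probability at most $1/(8k)$. With \eqref{eq:local} this
gives
\[
\E\sum_{B\in\cB}\nu(B)^2\le2fc+\frac{c^2}{8k}\le\frac{c^2}{4k}.
\]
At most $k$ sets of $\cB$ are sparse. By the Cauchy--Schwarz and Jensen inequalities, their expected
total $\nu$-mass is at most $\sqrt{k\cdot c^2/(4k)}=c/2$. Every other set has
$\nu(B)\le R_B\pi(B)\le R_B\partial(B)/\rho$, so by \eqref{eq:bands} their expected total mass is at
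most $8kf$. Thus $c\le c/2+8kf$, a contradiction. We conclude that $c\le16kf$.

\emph{Step 4: bound the number of centers.} We may assume $|T|>k$. Assign each node to a nearest
center, and let $V_t$ be the set assigned to $t\in T$. Put $s_t=d(t,T\setminus\{t\})$. Deleting $t$
raises $c$ by at most $\pi(V_t)s_t$, so $\pi(V_t)s_t\ge f$ by minimality. The functions
$g_t(x)=(s_t/2-d(t,x))_+$ are $1$-Lipschitz, have disjoint supports by the triangle inequality, and
satisfy
\[
\E\,g_t(X)\ge\sum_{x\in V_t}\pi(x)\big(s_t/2-r(x)\big)\ge f/2-\nu(V_t).
\]
For all but at most $k$ centers $t$, no level set $\{g_t>a\}$ with $a\ge0$ is sparse. For these $t$,
\[
\E\,g_t(X)=\int_0^\infty\pi\{g_t>a\}\,da\le\frac1\rho\int_0^\infty\partial(\{g_t>a\})\,da
=\frac1\rho\sum_{\{u,v\}}w_{uv}|g_t(u)-g_t(v)| .
\]
For a given pair $u,v$, at most two of the differences $g_t(u)-g_t(v)$ are nonzero. Summing over these
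$t$ therefore gives $(|T|-k)f/2-c\le2\len/\rho\le2kf$. Since $c\le16kf$, we get $|T|\le37k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Step 1: the expansion bound.} Given $d\in\cD$, take $T$ from Lemma~\ref{lem:centers}, and let
$P$ group the nodes by a nearest center. If $Z_P\ne\bot$, then $d(X,S)\le d(X,T)+d(Z_P,T)$. By
Lemma~\ref{lem:exch},
\[
\Delta(d)\le\frac{|T|}{n+1}+2\,\E\,d(X,T)\le\frac{37k}{n+1}+\frac{32(1+\Lambda)}{\rho_{k+1}}\len .
\]
By \eqref{eq:dual} this says
\begin{equation}\label{eq:phik}
\Phi_\cD\Big(\frac{32\,(1+\Lambda_\cD(1/(8k)))}{\rho_{k+1}}\Big)\le\frac{37k}{n+1}.
\end{equation}
For $\cD=\cC$ we have $1+\ln(8k)\le\ln(22k)$, and Lemma~\ref{lem:oracle} gives \eqref{eq:rate}.

\emph{Step 2: the cluster bound.} Let $P$ have $q$ parts and inner expansion $\phi$. A set $B$ splits
each part in two. Let $H$ be the union of the lighter halves, so that $\pi(H)\le\partial(B)/\phi$. If
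$B$ separates $X$ from $Z_P$, then one of them lies in $H$. By Lemma~\ref{lem:exch},
$\E[\delta_B(X,Z_P);Z_P\ne\bot]\le2\partial(B)/\phi$. Taking nonnegative combinations gives
$\Delta(d)\le q/(n+1)+2\len/\phi$ for all $d\in\cC$. So $\Phi_\cC(2/\phi)\le q/(n+1)$, and
Lemma~\ref{lem:oracle} gives \eqref{eq:clusters}.
\end{proof}

\subsection{The matching lower bound (Theorem~\ref{thm:lower})}

\begin{proof}
It suffices to give one graph for each of the two terms and to use the one with the larger bound. We
begin in the i.i.d.\ model and name the classes $0$ and $1$.

\emph{Step 1: the term $k/n$.} Take $k$ disjoint edges. Give $k-1$ of them mass $p=1/\max\{2n,k\}$
each and the last the remaining mass, split evenly between endpoints. Then $\rho_{k+1}>0$. Label each
component by an independent fair bit, so that the cut is zero. Every learner has average error at
least $\frac12(k-1)p(1-p)^n\ge\frac1{16}\min\{1,k/n\}$.

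\emph{Step 2: the term $t\ln k$.} Let $\theta_0=\min\{1/2,\,2t\log_2k\}$ and pick a rational
$\theta\in[\theta_0/2,\theta_0]$. Take the cube $\{0,1\}^D$ with $D=\max\{k,2^{n+4}\}$, edge weights
$2^{1-D}$, and mass $\theta$ spread uniformly. Add an isolated node of mass $1-\theta$ and label $0$.

The edge-isoperimetric inequality \citep{harper1964} says that a subset $B$ of the cube of density $b$
has at least $|B|\log_2(1/b)$ boundary edges. So $\partial(B)/\pi(B)\ge2\log_2(1/b)/\theta$. Among
$k+1$ disjoint nonempty sets, at least $k$ lie in the cube, and one of those has $b\le1/k$. Hence
$\rho_{k+1}\ge2\log_2k/\theta\ge1/t$.

Label the cube by $y(x)=x_j$ for a uniformly random coordinate $j$. Then $\cut(y)=1\le t\rho_{k+1}$.
The labeled nodes divide the coordinates into at most $2^n$ groups according to their patterns of
values. Given the labeled data, $j$ is uniform on one such group $I$, and $\E[1/|I|]\le2^n/D\le1/16$.
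If $X$ lies in the cube, the posterior probability that $y(X)=1$ is the mean of the $|I|$ independent
fair bits of $X$ indexed by $I$. Its expected distance from $1/2$ is at most
$\frac12\E|I|^{-1/2}\le1/8$. So every learner has average error at least
$3\theta/8\ge\frac3{32}\min\{1,t\ln k\}$.

\emph{Step 3: the transductive model.} Both graphs have rational masses. For a large common
denominator $m$, replace each node $v$ by a clique on $m\pi(v)$ nodes, and each edge by a single edge
of the same weight between the two cliques. Give the clique edges weight at least the old
$\rho_{k+1}$. A set that splits a clique then has $\partial(B)/\pi(B)$ at least that value, so
$\rho_{k+1}$ does not decrease. Labelings that are constant on cliques keep their cuts.

Under i.i.d.\ uniform sampling, a learner on the new graph can be simulated on the old one by drawing
positions within cliques at random. So the lower bounds persist. Finally, sampling without replacement
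differs from i.i.d.\ sampling by at most $(n+1)^2/m$ in total variation. For large $m$ this is less
than half of either bound.
\end{proof}

\subsection{From metrics to missing mass (Theorem~\ref{thm:instance})}

\begin{lemma}[Rounding]\label{lem:round}
Let $d\in\cD$, $\varepsilon\in(0,1)$ and $L=3+2\ln n+\ln(2/\varepsilon)\Lambda_\cD(\varepsilon/n)$.
There is a random partition $P$ with
\[
\E\,M(P)\ge(1-\varepsilon)^2\Delta(d),\qquad\E\cut(P)\le L\len .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the construction.} All choices are independent of $(X,S)$. Let $T$ have the law of $S$,
and put $r(x)=\min\{1,d(x,T)\}$, a $1$-Lipschitz function. We have
\begin{equation}\label{eq:ghost}
\E\,r(X)\le\Delta(d).
\end{equation}
In the i.i.d.\ model this is an equality. In the transductive model $r(X)=0$ if $X\in T$, and given
$X\notin T$ the pair $(X,T)$ has the law of $(X,S)$.

Independently draw $R$ uniformly from $(0,1)$ and a uniformly random order of $T$. Form $P$ as
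follows.
\begin{itemize}
\item A node is \emph{near} if $r(x)\le R/2$. It is assigned to the first point of $T$ within distance
$R/2$ of it. Nodes assigned to the same point form a part.
\item A node is \emph{intermediate} if $R/2<r(x)\le R/\varepsilon$. These nodes are split by the
partition of Lemma~\ref{lem:scale} with scale $R$ and $\beta=\varepsilon/n$.
\item A node is \emph{far} if $r(x)>R/\varepsilon$. The far nodes form one part.
\end{itemize}

\emph{Step 2: the missing mass.} Condition on $X,S,T,R$, and suppose that
$\varepsilon r(X)\le R<\min\{1,d(X,S)\}$. Then $X$ is not far. If $X$ is near, its part has diameter
at most $R$ and so misses $S$. If $X$ is intermediate, each of the at most $n$ nodes of $S$ shares its
part with probability at most $\varepsilon/n$. In both cases $P(X)\cap S=\emptyset$ with probability
at least $1-\varepsilon$. Integrating over $R$ and using \eqref{eq:ghost},
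\[
\E\,M(P)\ge(1-\varepsilon)\,\E\big[\min\{1,d(X,S)\}-\varepsilon r(X)\big]\ge(1-\varepsilon)^2\Delta(d).
\]

\emph{Step 3: the cut.} Condition on $T$ and fix $u,v$. They can be separated in three ways.

(i) At least one of them is near. Then the first point of $T$ within $R/2$ of $\{u,v\}$ is within
$R/2$ of exactly one of them. List $T$ as $t_1,t_2,\dots$ by increasing distance to $\{u,v\}$. For
$t_i$ to be that point, $R/2$ must lie between $d(t_i,u)$ and $d(t_i,v)$, and $t_i$ must precede
$t_1,\dots,t_{i-1}$ in the random order. These events are independent, with probabilities at most
$2d(u,v)$ and $1/i$. The total is at most $2(1+\ln n)d(u,v)$.

(ii) One is far and the other is intermediate. Then $R$ lies between $\varepsilon r(u)$ and
$\varepsilon r(v)$, which has probability at most $d(u,v)$.

(iii) Both are intermediate. This requires $r(u)>0$ and $\varepsilon r(u)\le R<2r(u)$. The probability
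of separation in this way is at most
\[
\int_{\varepsilon r(u)}^{2r(u)}\Lambda_\cD(\varepsilon/n)\,\frac{d(u,v)}R\,dR
=\ln(2/\varepsilon)\,\Lambda_\cD(\varepsilon/n)\,d(u,v).
\]
The three bounds add up to $L\,d(u,v)$. Summing against $w$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
\emph{Part (a).} Label the parts of a partition $P$ independently and uniformly from $\{1,\dots,K\}$.
The expected cut is $(1-1/K)\cut(P)$. When $P(X)$ misses $S$, the label $y(X)$ is uniform and
independent of the prediction, so the average error is at least $(1-1/K)M(P)$. Averaging the assumed
bound gives $\delta\ge(1-1/K)(M(P)-\kappa\cut(P))$. Now maximize over $P$.

\emph{Part (b).} Every partition satisfies $M(P)\le F(\kappa)+\kappa\cut(P)$. By
Lemma~\ref{lem:round}, $(1-\varepsilon)^2\Delta(d)\le F(\kappa)+L\kappa\len$ for all $d\in\cD$. By
\eqref{eq:dual},
\begin{equation}\label{eq:phiF}
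\Phi_\cD\Big(\frac{L\kappa}{(1-\varepsilon)^2}\Big)\le\frac{F(\kappa)}{(1-\varepsilon)^2}.
\end{equation}
For $\cD=\cC$ we have $L=L_\varepsilon$, and Lemma~\ref{lem:oracle} applies.

\emph{Part (c).} Consider disjoint sets whose boundaries sum to at most $b$. Give each a random class
in $\{1,2\}$, and give all other nodes class $1$. The cut is at most $b$, so the sets satisfy
$\sum\mu(B)\le2\opt(b)$.

Now go through the parts of any partition $P$ in order, closing a group as soon as its boundaries sum
to more than $b$. There are at most $1+2\cut(P)/b$ groups. Each consists of a family as above and at
most one further set. By Lemma~\ref{lem:exch}, each contributes at most $\tau=2\opt(b)+1/(n+1)$ to
$M(P)$. Hence $F(2\tau/b)\le\tau$. Part (b) with $\varepsilon=1/2$ and $\kappa=2\tau/b$ bounds the
error by $4(1+8L_{1/2})\tau$ whenever $\cut(y)\le b$.

\emph{Part (d).} In any partition, all but at most $k$ parts have $\pi(B)\le\partial(B)/\rho_{k+1}$.
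By Lemma~\ref{lem:exch}, $M(P)\le k/(n+1)+2\cut(P)/\rho_{k+1}$, that is,
$F(2/\rho_{k+1})\le k/(n+1)$. For $n\ge2$, apply the assumed bound with $\kappa=2/\rho_{k+1}$ on the
graph of Theorem~\ref{thm:lower}, taking $k=\lceil\sqrt n\rceil$ and $t=1/\ln k$. This gives
$c_0\le2a/\sqrt n+4L/\ln n$, and the claim follows once $2a/\sqrt n\le c_0/2$.
\end{proof}

\subsection{The efficient learner (Theorem~\ref{thm:sdp})}

\begin{proof}
\emph{Step 1: the error bounds.} The first two follow from Lemma~\ref{lem:oracle} together with
\eqref{eq:phik} and \eqref{eq:phiF} for $\cD=\cN$. In the second, $n\le m$ gives
$3+2\ln n=O(\sqrt{\ln m\ln(2n)})$. For the third, write $d(u,v)=\|\psi(u)-\psi(v)\|^2$. Let $e(x)$ be
the squared distance from $\psi(x)$ to the $\pi$-mean of $\psi$ on $P(x)$. The inner gap, applied to
each coordinate, gives $\E\,e(X)\le\len/\gamma$. Since $d(X,Z_P)\le2e(X)+2e(Z_P)$,
Lemma~\ref{lem:exch} yields $\Delta(d)\le q/(n+1)+4\len/\gamma$. Lemma~\ref{lem:oracle} again applies.

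\emph{Step 2: a small description of the rules.} The index $J$ is polynomial in the input length, so
it suffices to treat one slope $\kappa=\kappa_j$. The objective and the constraints depend on a rule
only through $p_{uv}=\Pr[Z=v\mid X=u]$. The function $f_u(B)=\Pr[S\cap B\ne\emptyset\mid X=u]$ is
monotone and submodular, vanishes at $\emptyset$, and has a closed form in both models. For every
rule, $p_u=(p_{uv})_v$ lies in the polymatroid
\[
\mathcal{Q}_u=\Big\{p\in\mathbb{R}_{\ge0}^V:\ \sum_{v\in B}p_v\le f_u(B)\text{ for all }B\subseteq V\Big\}.
\]
By \citet{edmonds1970}, the greedy algorithm optimizes linear functions over $\mathcal{Q}_u$, and each
vertex comes from a list $v_1,\dots,v_l$ through
$p_{v_i}=f_u(\{v_1,\dots,v_i\})-f_u(\{v_1,\dots,v_{i-1}\})$, with zeros off the list. This is the law
of the first labeled node on the list. Hence every point of $\prod_u\mathcal{Q}_u$ is realized by
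random lists. For a rational polytope with polynomial-time linear optimization, one can test
membership and write a point as a convex combination of vertices in polynomial time
\citep[Chapter~6]{gls1988}. It remains to find a good $p$.

\emph{Step 3: solve the program.} We use the following fact \citep[Chapter~4]{gls1988}. Given a weak
membership oracle for a convex body, and inner and outer balls of polynomial bit length, a linear
function can be optimized to within $\eta$ in time polynomial in the input length and $\log(1/\eta)$.
Moving the output slightly toward the center of the inner ball makes it exactly feasible.

Keep only the variables $p_{uv}$ with $u,v$ in one component and $f_u(\{v\})>0$. The others vanish for
every aligned rule. By \eqref{eq:path} and homogeneity, alignment is then equivalent to
$g(p)\le\kappa$, where
\[
g(p)=\sup\Big\{\sum_{u,v}\pi(u)p_{uv}d(u,v):\ d\in\cN,\ \len\le1\Big\}.
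\]
This is the largest of the corresponding values for the individual components. Indeed, both sums split
over components, and a pseudometric on one component extends to $V$ by placing all other nodes at one
of its points.

On a component with at least two nodes, the admissible $d$ are described by polynomially many linear
inequalities and one semidefinite constraint. They are bounded by \eqref{eq:path}, and they contain a
ball of polynomial bit length around the metric with all distances $1/(2w_{\mathrm{tot}})$. So $g$ can
be evaluated to any precision in polynomial time. As $g$ is homogeneous, this gives a weak membership
oracle for the convex set $\{p\in\prod_u\mathcal{Q}_u:g(p)\le\kappa\}$. That set lies in the unit
cube. It contains every $p$ with entries in $[0,\xi]$, where
$\xi=\min\{\min_v\pi(v),\kappa w_{\min}\}/m$. Maximizing $\sum_{u,v}\pi(u)p_{uv}$ over it to within
$\eta$ gives the rule required in Definition~\ref{def:alg}.
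\end{proof}

\subsection{The two cycles (Proposition~\ref{prop:cycles})}

\begin{proof}
\emph{Step 1: our learners.} A partition that splits a cycle has cut at least $2$. Any other partition
has missing mass at most $2^{-n}+o(1)$. So $F(1)\le2^{-n}+o(1)$. Apply
Theorems~\ref{thm:instance}(b) and~\ref{thm:sdp} with $\kappa=1$. Since $\sqrt{\ln m}\cut(y)\to0$, the
limiting error is at most $(1-\varepsilon)^{-2}2^{-n}$ for every $\varepsilon$.

\emph{Step 2: optimality conditions for \eqref{eq:lap}.} With probability $1-2^{1-n}+o(1)$, the set
$S$ meets both cycles. Fix such an $S$. We show that, uniformly in $\lambda$ and $\alpha$, all but
$o(N)$ nodes of one cycle are misclassified. This implies the claim.

Let $\sigma=\pm1$ on $C_\pm$, and let $h=g_+-g_-$ at the minimizer. The first-order conditions give
$(\alpha I+\cL)h=a$ for a vector $a$ supported on $S$. If $a=0$, then $h=0$ and a whole cycle is
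misclassified. So assume $a\ne0$. We claim that
\begin{equation}\label{eq:sign}
\sigma^\top a\ge\frac{\zeta}{5\sqrt n}\,\|a\|_1 .
\end{equation}
For a monotone loss, the signs of the subgradients give $\sigma_sa_s\ge0$ for each $s\in S$, so
$\sigma^\top a=\|a\|_1$.

For the squared loss, $\lambda'a=\sigma-h$ on $S$ for some $\lambda'>0$. That is, $Ha_S=\sigma_S$ with
$H=[(\alpha I+\cL)^{-1}]_{S,S}+\lambda'I$. The eigenvalues of $\cL$ are $0$ on constants, $2\zeta$ on
$\sigma$, and $\zeta$ plus the nonzero eigenvalues of the cycle. So all but the first lie in
$[\zeta,5]$. Take labeled nodes $s\in C_+$ and $s'\in C_-$. Since $e_s-e_{s'}$ is orthogonal to the
constants,
\[
2=(e_s-e_{s'})^\top Ha_S\le\sqrt2\Big(\frac1{\alpha+\zeta}+\lambda'\Big)\|a\|_2,
\qquad
\sigma^\top a=a_S^\top Ha_S\ge\Big(\frac1{\alpha+5}+\lambda'\Big)\|a\|_2^2 .
\]
The second bracket is at least $\zeta/5$ times the first. With $\|a\|_1\le\sqrt n\|a\|_2$ this proves
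\eqref{eq:sign}.

\emph{Step 3: one cycle receives the wrong offset.} Let $\bar h_\pm$ be the mean of $h$ on $C_\pm$,
and put $b=\alpha+\zeta$. Then $\sigma^\top a=(\alpha+2\zeta)N(\bar h_+-\bar h_-)$. So one of
$\bar h_+$ and $-\bar h_-$ is at least $\sigma^\top a/(4bN)$. By symmetry, assume it is $-\bar h_-$.
On $C_+$ the equation for $h$ reads $(bI+\cL_C)h=a+\zeta\bar h_-$, where $\cL_C$ is the Laplacian of
the cycle. With $G=(bI+\cL_C)^{-1}$,
\[
h(x)=\sum_{s\in S\cap C_+}G(x,s)\,a_s+\frac{\zeta\bar h_-}{b},\qquad x\in C_+ .
\]

\emph{Step 4: the offset dominates.} Define $\theta>0$ by $2\cosh\theta=2+b$, so that
$e^\theta\ge1+\sqrt b$. Solving the recurrence on the cycle, for $x$ at cycle distance $j$ from $s$ we
get
\[
0<G(x,s)=G(s,s)\,\frac{\cosh(\theta(N/2-j))}{\cosh(\theta N/2)}\le\frac2b\,(1+\sqrt b)^{-j}.
\]
Let $x\in C_+$ be at distance at least $j_0=N^{7/8}$ from $S\cap C_+$. Using \eqref{eq:sign}, and then
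$\zeta\le b\le(1+\sqrt b)^2$,
\[
h(x)\le\frac{\|a\|_1}{b^2}\Big(2b(1+\sqrt b)^{-j_0}-\frac{\zeta^2}{20\sqrt n\,N}\Big)
\le\frac{\|a\|_1}{b^2}\Big(2(1+N^{-3/4})^{2-j_0}-\frac{N^{-4}}{20\sqrt n}\Big).
\]
The first term in the last bracket is $\exp(-\Omega(N^{1/8}))$. So $h(x)<0$ for all $N$ beyond a
threshold that depends only on $n$. Hence all but $O(nN^{7/8})$ nodes of $C_+$ are misclassified.
\end{proof}

\subsection{Combining with the spectral bound (Remark~\ref{rem:spectral})}\label{app:spectral}

Both steps are standard, and we include them for completeness.

\emph{Step 1: an orthogonal-series estimator.} Let $\psi_1,\dots,\psi_k$ be orthonormal eigenfunctions
for $\lambda_1,\dots,\lambda_k$, and put $\Pi(x,z)=\sum_{j\le k}\psi_j(x)\psi_j(z)$. Estimate the
one-hot labeling $g(x)=e_{y(x)}$ by $\hat g=\frac1n\sum_{i=1}^n\Pi(\cdot,X_i)g(X_i)$. In $L^2(\pi)$
its squared bias is at most $2\cut(y)/\lambda_{k+1}$, and its variance is at most
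$\E\,\Pi(X,X)/n=k/n$. A wrong argmax at $x$ forces $\|\hat g(x)-g(x)\|^2\ge1/2$. So the error is at
most $2k/n+4\cut(y)/\lambda_{k+1}$.

\emph{Step 2: validation.} Train this estimator and $\Astar$ on $n$ labels, and keep the classifier
with fewer mistakes on $n$ further labels. Condition on the two classifiers, and let $a\le b$ be their
errors. Let $\xi$ be the mistake indicator of the worse one minus that of the better one, at a fresh
node. Then $\E\,2^{-\xi}=1-(b-a)/2+\Pr[\xi=-1]/2\le1-b/2+a$. If $b>4a$, Markov's inequality shows that
the worse classifier is kept with probability at most $e^{-nb/4}$. So the expected error is at most
$4a+be^{-nb/4}\le4a+2/n$ in all cases. Taking expectations and using Step~1 and \eqref{eq:rate} proves
the remark. \qed

\end{document}
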